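# Efficient off-policy evaluation under minimal smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ i.i.d. transitions of a discounted Markov decision process with states in $[0,1]^d$, we study the estimation of the value of a policy whose $Q$-function is $\alpha$-Hölder and whose occupancy ratio is $\beta$-Hölder. The known conditions for attaining the semiparametric efficiency bound force $\max\{\alpha,\beta\}>d/2$. We prove, under a coverage assumption, that $\alpha+\beta>d/2$ suffices, and that no estimator is uniformly $\sqrt n$-consistent when $\alpha+\beta<d/2$. More precisely, the minimax risk is $n^{-\min\{1/2,(\alpha+\beta)/d\}+o(1)}$. A single estimator attains this rate for all $\alpha,\beta>0$, and it needs no smoothness of the dynamics or of the sampling density. The main step is a central limit theorem for a penalized temporal difference estimator around its own mean, valid with up to $o(n/\log n)$ features and without smoothness of the $Q$-function. We also construct asymptotically exact confidence intervals.

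***Keywords:*** off-policy evaluation, temporal difference learning, CLT, semiparametric efficiency, leave-one-out analysis, minimax rates.

## 1. Introduction

Off-policy evaluation is the task of estimating the long-run reward $J$ of a policy from data that the policy did not generate. It is a basic step in offline reinforcement learning, where a policy must be assessed before it is deployed.

Two functions govern this problem: the $Q$-function of the policy, and the ratio $w$ between its discounted occupancy measure and the law of the data [15]. Kallus and Uehara [11] showed that the semiparametric efficiency bound for $J$ is
$$\sigma^2=\mathbb E\big[w(X)^2\xi^2\big],$$
where $X$ is the observed state-action pair and $\xi$ is the temporal difference error of $Q$. Their doubly robust estimator attains this bound when the product of the errors in estimating $Q$ and $w$ is $o(n^{-1/2})$. Suppose that these functions have smoothness $\alpha$ and $\beta$ in dimension $d$ and are estimated at the usual nonparametric rates. The requirement then reads $\alpha\beta>d^2/4$.

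To our knowledge, all efficiency results for this problem need $\max\{\alpha,\beta\}>d/2$. For one-step problems, such as the estimation of a treatment effect, the threshold is known to be $\alpha+\beta=d/2$ [14, 19, 20]. Whether it can be reached over an infinite horizon, and what the best rate is below it, have remained open.

We answer both questions. We construct an estimator $\widetilde J_n$ such that
$$\sqrt n\,(\widetilde J_n-J)\xrightarrow{d}\mathcal N(0,\sigma^2)\qquad\text{whenever }\alpha+\beta>d/2 .$$
For $\alpha=\beta$ this halves the required smoothness. Below the threshold, the same estimator has error $n^{-(\alpha+\beta)/d+o(1)}$, and we prove that this exponent is optimal even if the sampling distribution is known.

The proof treats fluctuations and bias separately. We start from a temporal difference estimator $\widehat J_n$ with almost $n$ local features, so that its approximation error is very small. A penalty makes its regression step almost nonexpansive in the supremum norm while still reproducing polynomials. We then write $\widehat J_n$ as an i.i.d. average plus an error term. With so many features, the error term can differ from $J$ by much more than $n^{-1/2}$. However, a leave-one-out identity and the Efron–Stein inequality show that its variance is $o(1/n)$, so only its mean matters. That mean is close to a polynomial in $1/n$, which we extrapolate to zero using subsamples.

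### 1.1. Setup and Assumptions

Let $\mathcal A$ be a finite set of actions, let $\mathcal X=[0,1]^d\times\mathcal A$, and let $\lambda$ be the uniform probability measure on $\mathcal X$. We observe i.i.d. copies $Z_1,\dots,Z_n$ of $Z=(X,R,S')$, where $X\sim\mu$ is a state-action pair, $R$ is the reward and $S'$ is the next state. The discount $\gamma\in(0,1)$, the target policy $\pi$, and the law $\nu$ of its initial state-action pair are known. For $f:\mathcal X\to\mathbb R$, put
$$f^\pi(s)=\sum_a\pi(a|s)f(s,a),\qquad Pf(x)=\mathbb E[f^\pi(S')\mid X=x],\qquad r(x)=\mathbb E[R\mid X=x].$$
Thus $P$ is a Markov kernel on $\mathcal X$. The $Q$-function is the bounded solution of $Q=r+\gamma PQ$, and the value is
$$J=(1-\gamma)\int Q\,d\nu .$$
The occupancy ratio $w$ is the density of $(1-\gamma)\sum_{t\ge0}\gamma^t\nu P^t$ with respect to $\mu$. It is characterized by
$$\int w\,(f-\gamma Pf)\,d\mu=(1-\gamma)\int f\,d\nu\qquad\text{for all bounded } f. \tag{1.1}$$
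We write
$$\xi_i=R_i+\gamma Q^\pi(S_i')-Q(X_i),\qquad \mathcal B_n=\frac1n\sum_{i=1}^nw(X_i)\xi_i,\qquad \sigma^2=\mathbb E[w(X_1)^2\xi_1^2].$$
The centered variable $w(X_i)\xi_i$ is the efficient influence function of $J$ in the nonparametric model [11]. Accordingly, we call an estimator *efficient* if it equals $J+\mathcal B_n+o_{\mathbb P}(n^{-1/2})$.

Fix a constant $L\ge2$ and a modulus of continuity $\omega$.

**Assumption 1.** We have $|R|\le1$ and $L^{-1}\le d\mu/d\lambda\le L$.

**Assumption 2 (Coverage).** The ratio $w$ exists and $w\le L$. Moreover, $P=P_1+P_2$ for nonnegative kernels with the following properties.

1. There is a function $u:\mathcal X\to[L^{-1},L]$, with modulus of continuity $\omega$ in the state, such that $\gamma\int(P_1f)\,u\,d\mu\le\int f\,u\,d\mu$ for all $f\ge0$.
2. $P_2(x,\cdot)\le L\mu$ for all $x$.

**Remark 1.** Each of the following conditions provides such a decomposition, for suitable $L$ and $\omega$.

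- *The ratio $w$ is continuous and bounded below.* Take $P_1=P$ and $u=w$, and use (1.1). The lower bound is automatic if $\nu\ge c\mu$. The dynamics may be deterministic or discontinuous.
- *The next state has a bounded conditional density*, as in [4, 16, 22]. Take $P_1=0$. The policy is arbitrary and $w$ may vanish.
- *The data are nearly stationary*, meaning that $\gamma\,\mu P\le\mu$. Take $P_1=P$ and $u=1$.

**Definition 1 (Model class $\mathfrak M_{\alpha,\beta}$).** For $\alpha,\beta>0$, the class $\mathfrak M_{\alpha,\beta}$ consists of the models that satisfy Assumptions 1 and 2 and
$$\|Q(\cdot,a)\|_{C^\alpha}\le L,\qquad \|w(\cdot,a)\|_{C^\beta}\le L\qquad\text{for all }a\in\mathcal A.$$
The $C^\alpha$ norm controls the derivatives up to order $k=\lceil\alpha\rceil-1$ and the $(\alpha-k)$-Hölder seminorms of those of order $k$.

#### 1.1.1. A two-level temporal difference estimator

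Choose integers $p\ge0$, $1/h\ge1$ and $M\ge2$. For each action, partition the state space into cubes of side $h$, called *blocks*. Partition each block into cubes of side $h/M$, called *tiles*. There are $K=(M/h)^d$ tiles per action.

Let $\mathcal P$ be the space of functions that are polynomials of degree at most $p$ on each block. Let $\mathcal C$ be the space of functions that are constant on each tile and have $\lambda$-mean zero on each block. Our feature space is $\mathcal F=\mathcal P\oplus\mathcal C$. Writing $f_{\mathcal C}$ for the component of $f$ in $\mathcal C$, define
$$\operatorname{Pen}(f,g)=\frac1M\int f_{\mathcal C}\,g_{\mathcal C}\,d\lambda .$$
Let $\widehat Q\in\mathcal F$ solve the linear system
$$\frac1n\sum_{i=1}^ng(X_i)\big[R_i+\gamma\widehat Q^\pi(S_i')-\widehat Q(X_i)\big]=\operatorname{Pen}(\widehat Q,g)\qquad\text{for all }g\in\mathcal F, \tag{1.2}$$
and set $\widehat J_n=(1-\gamma)\int\widehat Q\,d\nu$. If (1.2) is singular, or if this number lies outside $[-2,2]$, set $\widehat J_n=0$ instead. This is least-squares temporal difference learning [3] with a ridge penalty on the tile features only.

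### 1.2. Main Results

Our first theorem does not use the Hölder conditions. The constant $M_0$ depends only on $d,p,L,\gamma$.

**Theorem 1.** *Let Assumptions 1 and 2 hold and fix $p$. If $M\ge M_0$, $h\to0$ and $K\log n/n\to0$, then $n\operatorname{Var}(\widehat J_n)\to\sigma^2$ and*
$$\sqrt n\,\big(\widehat J_n-\mathbb E[\widehat J_n]\big)\xrightarrow{d}\mathcal N(0,\sigma^2).$$

Thus refining the partition has no first-order cost in variance. It does have a cost in bias.

**Proposition 2.** *There is a model satisfying Assumptions 1 and 2, with $Q$ and $w$ constant, for which the following holds. If the parameters are as in Theorem 1 and $K(\log n)^3/n\to0$, then $\mathbb E[\widehat J_n]-J\ge(\gamma/8-o(1))K/n$.*

So $\widehat J_n$ can fail to be $\sqrt n$-consistent once $K\gg\sqrt n$. To correct it, take
$$m=\big\lceil\sqrt{\log n}\,\big\rceil,\qquad p=\lceil d/2\rceil,\qquad M=\lceil\log n\rceil,\qquad 1/h=\big\lfloor(ne^{-3m})^{1/d}\big\rfloor. \tag{1.3}$$
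Discard fewer than $m!=n^{o(1)}$ observations, so that the sample size is divisible by $1,\dots,m$. This changes $\mathcal B_n$ by $o(n^{-1/2})$ in $L^2$, and we keep writing $n$ for the sample size.

For $j=1,\dots,m$, split the sample into $j$ equal parts. Compute the estimator of Section 1.1.1 on each part, always with the parameters (1.3), and let $\overline J_j$ be the average of the $j$ results. Our final estimator is
$$\widetilde J_n=\sum_{j=1}^m(-1)^{j-1}\binom mj\,\overline J_j .$$

**Theorem 3.** *Let $\alpha,\beta>0$.*

1. *If $\alpha+\beta>d/2$, then*
$$\sup_{\mathfrak M_{\alpha,\beta}}\ n\,\mathbb E\big[(\widetilde J_n-J-\mathcal B_n)^2\big]\to0 .$$
*In particular, $\widetilde J_n$ is efficient and $\sqrt n(\widetilde J_n-J)\xrightarrow{d}\mathcal N(0,\sigma^2)$.*
2. *If $\alpha+\beta\le d/2$, then for all large $n$,*
$$\sup_{\mathfrak M_{\alpha,\beta}}\ \mathbb E\big[(\widetilde J_n-J)^2\big]^{1/2}\le n^{-(\alpha+\beta)/d}\,e^{C\sqrt{\log n}} .$$

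**Remark 2.** The parameters (1.3) depend only on $n$ and $d$. The estimator therefore adapts to $\alpha$, $\beta$, $L$ and $\omega$ without any data-driven tuning.

#### 1.2.1. Estimating the asymptotic variance

Let $\widehat w\in\mathcal F$ solve the transpose of (1.2), namely
$$\frac1n\sum_{i=1}^n\widehat w(X_i)\big[f(X_i)-\gamma f^\pi(S_i')\big]+\operatorname{Pen}(f,\widehat w)=(1-\gamma)\int f\,d\nu\qquad\text{for all }f\in\mathcal F.$$
Define
$$\widehat\xi_i=R_i+\gamma\widehat Q^\pi(S_i')-\widehat Q(X_i),\qquad \widehat\sigma^2=\frac1n\sum_{i=1}^n\widehat w(X_i)^2\,\widehat\xi_i^{\,2},$$
with $\widehat\sigma=0$ if the system is singular.

**Theorem 4.** *Under the hypotheses of Theorem 1, $\widehat\sigma\to\sigma$ in probability.*

The parameters (1.3) satisfy these hypotheses, so Slutsky's lemma gives a confidence interval for the true value.

**Corollary 5.** *Let $\alpha+\beta>d/2$ and consider a model in $\mathfrak M_{\alpha,\beta}$ with $\sigma>0$. For every $z>0$,*
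$$\mathbb P\big(|\widetilde J_n-J|\le z\,\widehat\sigma/\sqrt n\big)\to\mathbb P\big(|\mathcal N(0,1)|\le z\big).$$

### 1.3. Optimality of the Smoothness Condition

In the next theorem the infimum is over all estimators. Both bounds remain true if the class is restricted to models with $\mu=\nu=\lambda$, uniform $\pi$, and $w\ge1/2$.

**Theorem 6.** *Let $\alpha,\beta>0$ and let $n$ be large.*

1. *We have*
$$\inf_{\check J}\ \sup_{\mathfrak M_{\alpha,\beta}}\mathbb E|\check J-J|\ge c\max\Big\{n^{-1/2},\ n^{-(\alpha+\beta)/d}e^{-C\sqrt{\log n}}\Big\}.$$
2. *If $\alpha+\beta<d/2$ and the transition density is also required to be at most $2$, then the minimax risk is still at least $c\,n^{-2(\alpha+\beta)/(d+2\alpha+2\beta)}\gg n^{-1/2}$.*

Theorems 3 and 6 show that the minimax risk over $\mathfrak M_{\alpha,\beta}$ is
$$n^{-\min\{1/2,\;(\alpha+\beta)/d\}+o(1)} .$$
They also show that the threshold $d/2$ is sharp within the smaller class of models with bounded transition densities.

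**Remark 3.** In one-step problems with a known or sufficiently smooth design density, the exponent below the threshold is $2(\alpha+\beta)/(d+2\alpha+2\beta)$ [19, 20]. This is strictly larger than $(\alpha+\beta)/d$. The infinite-horizon problem is therefore polynomially harder in this range, for every fixed $\gamma$. The reason is that the value can depend on a long chain of transitions, no proper part of which is informative.

### 1.4. Literature Review

The closest results are [4, 11, 22, 26, 27, 28]. Shi, Zhang, Lu and Song [22] prove asymptotic normality of a sieve temporal difference estimator with $o(\sqrt n)$ basis functions, for smooth rewards and transition densities. Uehara et al. [26] obtain efficiency of minimax estimators under completeness conditions, and Wang, Qi and Wong [27] obtain it with balancing weights. The paper [28] proves $n^{-1/2}$ rates for nonparametric fitted $Q$-evaluation over a finite horizon. Chen and Qi [4] determine the minimax rate for the function $Q$ itself. As far as we know, none of these works yields the rate $n^{-1/2}$ for $J$ when $\max\{\alpha,\beta\}<d/2$.

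For one-step functionals, Robins, Li, Tchetgen Tchetgen and van der Vaart [19, 20] identified the threshold using higher-order influence functions. Liu, Mukherjee, Newey and Robins [14] reached it without smoothness of the design density. The product form of the approximation bias of series estimators is also well known in that setting [17]. Our proof of the second part of Theorem 6 adapts the argument of [20].

Off-policy temporal difference methods can be unstable with general features [1, 24]. Local averaging is always stable [8, 18], but it cannot exploit high smoothness. The penalty in (1.2) is designed to give both stability and high-order accuracy. In Lemma 11 we use the fact that $\gamma P$ is a $\sqrt\gamma$-contraction in an occupancy-weighted norm, which is known from emphatic temporal difference learning [9]. The interpretation of the transposed system as an estimator of $w$ appears in [25]. Lower bounds that exploit irregular dynamics, for abstract function classes, are given in [7, 10].

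#### 1.4.1. Fluctuations around the mean and bias reduction

Del Barrio and Loubes [5] used the Efron–Stein inequality to linearize empirical transport costs around their means. Li, García Trillos, Li and Suchan [13] combined it with leave-one-out perturbation bounds to prove a CLT for graph Laplacian eigenvalues at vanishing bandwidth, with a limiting variance equal to a Cramér–Rao bound. We use their scheme, with its bulk and error terms, in Sections 2 and 2.4.

Extrapolation over sample sizes is the generalized jackknife [6, 21]. Koltchinskii [12] used it to estimate smooth functionals of covariance operators whose effective rank exceeds $\sqrt n$.

### 1.5. Outline

Section 2 contains the proofs of Theorems 1, 3 and 4 and of Proposition 2. Section 3 proves Theorem 6, and Section 4 describes what remains open. The two probabilistic inequalities that we quote are stated in Appendix A.

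**Additional Notation.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, and also use $\|\cdot\|$ for operator norms. The norm $\|\cdot\|_\infty$ is the supremum over all points. Positive constants $c,C$ may depend on $d,|\mathcal A|,\gamma,L,\omega,p,\alpha,\beta$, but never on $n,h,M,m$ or on the particular model.

## 2. Analysis

We decompose the estimator into a bulk term and an error term,
$$\widehat J_n=\mathcal B_n+\mathcal E_n .$$
Set
$$\rho=\frac{K\log n}{n},\qquad e(f)=\inf_{q\in\mathcal P}\|f-q\|.$$
We call the parameters *admissible* if $n\ge2$, $M\ge M_0$, $h\le h_0$ and $\rho\le c_0$, for constants $M_0,h_0,c_0$ chosen below. The main results follow from two statements, one about the variance of $\mathcal E_n$ and one about its mean.

**Theorem 7.** *Under Assumptions 1 and 2, for admissible parameters,*
$$n\operatorname{Var}(\mathcal E_n)\le C\big(\rho+e(Q)^2+e(w)^2\big).$$

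**Theorem 8.** *Under Assumptions 1 and 2, fix $M\ge M_0$, $h\le h_0$ and an integer $m\ge1$. There is a polynomial $\Psi$ of degree at most $m-1$, not depending on $n$, such that*
$$|\Psi(0)-J|\le C\,e(Q)\,e(w)$$
*and, for every $n$ with $\rho\le c_0$ and $m\le\log n$,*
$$\big|\mathbb E[\widehat J_n]-\Psi(1/n)\big|\le(C\rho)^{(m+1)/2}+Cn^{-3}.$$

*Proof of Theorem 1.* Every $f\in L^2(\mu)$ satisfies $e(f)\to0$ as $h\to0$. Hence $n\operatorname{Var}(\mathcal E_n)\to0$ by Theorem 7. The term $\mathcal B_n$ is an average of bounded, centered i.i.d. variables of variance $\sigma^2$, so the classical CLT finishes the proof. ∎

*Proof of Theorem 3.* Let $c_j=(-1)^{j-1}\binom mj$. Then $\sum_j|c_j|\le2^m$. The $m$-th finite difference of a polynomial of degree less than $m$ vanishes, so
$$\sum_{j=1}^mc_j=1,\qquad \sum_{j=1}^mc_j\Psi(j/n)=\Psi(0).$$
On a subsample of size $n/j$, the quantity $\rho$ is replaced by at most $m\rho$. By (1.3),
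$$m\rho\le Cm^{2d+3}e^{-3m}=o(e^{-2m}).$$
Hence Theorems 7 and 8 apply to all subsamples when $n$ is large.

Theorem 8 gives
$$|\mathbb E[\widetilde J_n]-J|\le Ce(Q)e(w)+2^me^{-m(m+1)}+C2^m(m/n)^3\le Ce(Q)e(w)+C/n. \tag{2.1}$$

The bulk terms of the $j$ subsamples average to $\mathcal B_n$. Therefore $\overline J_j-\mathcal B_n$ is an average of $j$ independent copies of $\mathcal E_{n/j}$. By Theorem 7 and the triangle inequality,
$$\sqrt{n\operatorname{Var}(\widetilde J_n-\mathcal B_n)}\le C2^m\big(e^{-m}+e(Q)+e(w)\big). \tag{2.2}$$

Let $\alpha'=\min\{\alpha,p+1\}$ and $\beta'=\min\{\beta,p+1\}$. Taylor's theorem gives $e(Q)\le Ch^{\alpha'}$ and $e(w)\le Ch^{\beta'}$, and we have $h\le Cn^{-1/d}e^{3m/d}$. Since $2^m=n^{o(1)}$, the right side of (2.2) tends to zero. The right side of (2.1) is at most
$$n^{-(\alpha'+\beta')/d}e^{C\sqrt{\log n}}+C/n .$$
Recall that $p+1>d/2$. If $\alpha+\beta>d/2$, then $\alpha'+\beta'>d/2$, and this bound is $o(n^{-1/2})$. Otherwise $\alpha'=\alpha$ and $\beta'=\beta$. Both claims follow. ∎

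It remains to prove Theorems 7 and 8. We use two elementary bounds throughout. Assumption 2 gives $\int Pf\,d\mu\le(L^2/\gamma+L)\int f\,d\mu$ for $f\ge0$. By Jensen's inequality,
$$\|Pf\|^2\le\mathbb E\big[f^\pi(S')^2\big]\le\int P(f^2)\,d\mu\le C\|f\|^2, \tag{2.3}$$
and likewise $\|P_1f\|\le C\|f\|$. Moreover, every $f\in\mathcal F$ is a polynomial of degree at most $p$ on each tile. Equivalence of norms on polynomials, together with Assumption 1, yields
$$\|f\|_\infty\le C\sqrt K\,\|f\|\qquad\text{for } f\in\mathcal F. \tag{2.4}$$

### 2.1. Stability in the Supremum Norm

Call a finite positive measure $\tau$ on transitions $z=(x,\cdot,s')$ *balanced* if
$$\frac{\lambda(I)}{2L}\le\tau(x\in I)\le2L\,\lambda(I)\qquad\text{for every tile }I.$$
The law of $Z$ is balanced. The next lemma shows that the penalized regression behaves almost like an average.

**Lemma 9.** *Let $\tau$ be balanced, let $Y$ be a bounded function of $z$, and suppose that $f\in\mathcal F$ satisfies*
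$$\int g(x)\,\big(Y-f(x)\big)\,d\tau=\operatorname{Pen}(f,g)\qquad\text{for all }g\in\mathcal F.$$
*If $M$ is large enough, then $\|f\|_\infty\le(1+C/M)\|Y\|_\infty$.*

*Proof.* The equations decouple over blocks. Fix one block, divide $\tau$ and $\lambda$ by its $\lambda$-measure, and assume $\|Y\|_\infty\le1$. Write $f=q+f_{\mathcal C}$ with $q$ a polynomial. A bar denotes the $\tau$-average over the current tile.

Take $g=\mathbf 1_I$ for a tile $I$. Since $f_{\mathcal C}$ has $\lambda$-mean zero on the block, on $I$ we obtain
$$\tau(x\in I)\,(\bar Y-\bar q-f_{\mathcal C})=M^{-1}\lambda(I)f_{\mathcal C}.$$
Hence $f_{\mathcal C}=(1-\theta)(\bar Y-\bar q)$, where $\theta$ is the step function
$$\theta|_I=\frac{\lambda(I)}{\lambda(I)+M\tau(x\in I)}\in\Big[\frac cM,\frac CM\Big].$$
Equivalently,
$$f=(1-\theta)\bar Y+\theta\bar q+(q-\bar q). \tag{2.5}$$

Let $\kappa$ be the supremum of $|q|$ on the block. Equivalence of norms on polynomials gives $|q-\bar q|\le C\kappa/M$ and $\|q\|_{L^2(\lambda)}\ge c\kappa$. For large $M$ it follows that $\|\bar q\|_{L^2(\lambda)}\ge c\kappa$, with a smaller $c$.

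Now take $g=q$, for which the penalty vanishes. By (2.5),
$$Y-f=(Y-\bar Y)-(q-\bar q)+\theta(\bar Y-\bar q).$$
The identity $\int q(Y-f)\,d\tau=0$ therefore becomes
$$\int\theta\bar q^2\,d\tau+\int(q-\bar q)^2\,d\tau=\int(q-\bar q)(Y-\bar Y)\,d\tau+\int\theta\,\bar q\,\bar Y\,d\tau .$$
The left side is at least $c\kappa^2/M$ and the right side is at most $C\kappa/M$. Thus $\kappa\le C$, and (2.5) gives $|f|\le1+C/M$. ∎

Choose $M_0$ so that, for $M\ge M_0$, Lemma 9 holds with $1+C/M\le2/(1+\gamma)$.

**Corollary 10.** *Let $M\ge M_0$, let $\tau$ be balanced and let $Y$ be bounded. The system*
$$\int g(x)\big[Y+\gamma f^\pi(s')-f(x)\big]\,d\tau=\operatorname{Pen}(f,g)\qquad\text{for all }g\in\mathcal F$$
*has a unique solution $f\in\mathcal F$, and $\|f\|_\infty\le2\|Y\|_\infty/(1-\gamma)$.*

*Proof.* By Lemma 9, any solution satisfies $\|f\|_\infty\le\frac2{1+\gamma}(\|Y\|_\infty+\gamma\|f\|_\infty)$. This rearranges to the stated bound. Taking $Y=0$ shows that the square linear system is nonsingular. ∎

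### 2.2. The Population Equation

We regard $\mathcal F$ as a Hilbert subspace of $L^2(\mu)$. Define operators $a_i,\Lambda$ on $\mathcal F$ and vectors $b_i,\eta\in\mathcal F$ by
$$\langle g,a_if\rangle=g(X_i)\big[f(X_i)-\gamma f^\pi(S_i')\big],\qquad \langle g,\Lambda f\rangle=\operatorname{Pen}(f,g),$$
$$\langle g,b_i\rangle=g(X_i)R_i,\qquad \langle\eta,f\rangle=(1-\gamma)\int f\,d\nu .$$
Since $(1-\gamma)\nu\le w\mu$, we have $\|\eta\|\le L$. Let
$$\widehat A=\Lambda+\frac1n\sum_ia_i,\qquad \widehat b=\frac1n\sum_ib_i,\qquad A=\mathbb E\widehat A,\qquad b=\mathbb E\widehat b.$$
Equation (1.2) and its transpose read $\widehat A\widehat Q=\widehat b$ and $\widehat A^*\widehat w=\eta$. Note that
$$\langle g,Af\rangle=\langle g,f-\gamma Pf\rangle+\operatorname{Pen}(f,g).$$

**Lemma 11.** *If $M\ge M_0$ and $h\le h_0$, then $A$ is invertible and $\|A^{-1}\|\le C$.*

*Proof.* Define $A_1$ like $A$, with $P_1$ in place of $P$. Since $(P_1f)^2\le P_1(f^2)$, the Cauchy–Schwarz inequality and Assumption 2 give
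$$\gamma\int u\,f\,P_1f\,d\mu\le\sqrt\gamma\int uf^2\,d\mu .$$
Let $u_h$ be equal, on each block, to the value of $u$ at its center. If $f\in\mathcal F$, then $u_hf\in\mathcal F$ and $(u_hf)_{\mathcal C}=u_hf_{\mathcal C}$. In particular, $\operatorname{Pen}(f,u_hf)\ge0$. Therefore
$$\langle u_hf,A_1f\rangle\ge\Big(\frac{1-\sqrt\gamma}{L}-C\omega(\sqrt d\,h)\Big)\|f\|^2\ge c\|f\|^2$$
if $h_0$ is small enough. It follows that $\|A_1^{-1}\|\le C$.

Given $v\in\mathcal F$, let $f_1=A_1^{-1}v$. Apply Corollary 10 to the law of $Z$ with $Y=\gamma P_2f_1(x)$, which satisfies $\|Y\|_\infty\le L\|f_1\|$. We obtain $f_2\in\mathcal F$ with $\|f_2\|_\infty\le C\|f_1\|$ and $\langle g,Af_2\rangle=\gamma\langle g,P_2f_1\rangle$ for all $g\in\mathcal F$. Then $A(f_1+f_2)=v$ and $\|f_1+f_2\|\le C\|v\|$. ∎

Put $Q_h=A^{-1}b$, $w_h=(A^*)^{-1}\eta$ and $J_h=\langle\eta,Q_h\rangle$. Both functions have norm at most $C$.

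**Lemma 12.** *If $M\ge M_0$ and $h\le h_0$, then*
$$\|Q_h-Q\|\le Ce(Q),\qquad \|w_h-w\|\le Ce(w),\qquad |J_h-J|\le Ce(Q)e(w).$$

*Proof.* Let $q,v\in\mathcal P$, so that $\Lambda q=\Lambda v=0$. For $f\in\mathcal F$, the Bellman equation and (1.1) give
$$\langle f,A(Q_h-q)\rangle=\langle f,(\mathrm{Id}-\gamma P)(Q-q)\rangle,\qquad \langle w_h-v,Af\rangle=\langle w-v,(\mathrm{Id}-\gamma P)f\rangle .$$
The first two bounds follow from (2.3) and Lemma 11.

Next, $\langle v,(\mathrm{Id}-\gamma P)(Q-Q_h)\rangle=\langle v,b-AQ_h\rangle=0$. By (1.1),
$$J-J_h=\langle w-v,(\mathrm{Id}-\gamma P)(Q-Q_h)\rangle .$$
The third bound follows by optimizing over $v$. ∎

### 2.3. Concentration of the Empirical System

By (2.4), $\|a_i\|\le CK$ and $\|b_i\|\le C\sqrt K$. Using (2.3) as well, for $f\in\mathcal F$ we have
$$\mathbb E\|a_if\|^2\le CK\,\mathbb E\big[(f(X)-\gamma f^\pi(S'))^2\big]\le CK\|f\|^2,\qquad \mathbb E\|a_i^*f\|^2\le CK\|f\|^2 .$$
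Let $D=\|\widehat A-A\|+\|\widehat b-b\|$. Since $\dim\mathcal F\le CK$, the matrix Bernstein inequality gives
$$\mathbb P(D>t)\le CK\exp\big(-cn\min\{t,t^2\}/K\big).$$
Integrating this tail, we get
$$\mathbb ED^k\le CK\big[(CkK/n)^{k/2}+(CkK/n)^k\big].$$
For admissible parameters we have $K\le n$. Taking $k=2\log n$ and using monotonicity of moments yields
$$(\mathbb ED^k)^{1/k}\le C\sqrt\rho\qquad\text{for }1\le k\le2\log n. \tag{2.6}$$

We now remove one observation without changing the normalization:
$$\widehat A^{(i)}=\widehat A-a_i/n,\qquad \widehat b^{(i)}=\widehat b-b_i/n.$$
Let $G_i$ be the event that
$$\|\widehat A^{(i)}-A\|+\|\widehat b^{(i)}-b\|\le C_1\sqrt\rho$$
and that every tile $I$ satisfies
$$n\mu(I)/2\le\#\{j\ne i:X_j\in I\}\le2n\mu(I)-1.$$
This event does not depend on $Z_i$.

Each tile has $n\mu(I)\ge cn/K\ge(c/c_0)\log n$, and $(\|a_i\|+\|b_i\|)/n\le CK/n$. Choose $C_1$ large and then $c_0$ small. The tail bound above and Chernoff's inequality give
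$$\mathbb P(G_i^c)\le Cn^{-6}. \tag{2.7}$$

On $G_i$, the empirical measure of the full sample is balanced. Corollary 10 then shows that $\|\widehat Q\|_\infty\le2/(1-\gamma)$, so that
$$\widehat J_n=\langle\eta,\widehat Q\rangle\quad\text{and}\quad|\widehat\xi_i|\le C\qquad\text{on }G_i. \tag{2.8}$$
If $c_0$ is small enough, Lemma 11 also shows that $\widehat A$ and $\widehat A^{(i)}$ have inverses of norm at most $C$ on $G_i$. On this event define
$$\widehat Q^{(i)}=(\widehat A^{(i)})^{-1}\widehat b^{(i)},\qquad \widehat w^{(i)}=\big((\widehat A^{(i)})^*\big)^{-1}\eta .$$
By the resolvent identity, these functions are within $C\sqrt\rho$ of $Q_h$ and $w_h$. Hence, by Lemma 12,
$$\|\widehat Q^{(i)}-Q\|+\|\widehat w^{(i)}-w\|\le C\delta\quad\text{on }G_i,\qquad\text{where }\delta=\sqrt\rho+e(Q)+e(w). \tag{2.9}$$

### 2.4. Leave-One-Out Analysis of the Error Term

We next identify the contribution of a single transition to the estimate.

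**Proposition 13 (Leave-one-out stability).** *For admissible parameters, on $G_i$,*
$$\widehat J_n-\langle\eta,\widehat Q^{(i)}\rangle=\frac1n\,\widehat w^{(i)}(X_i)\,\widehat\xi_i. \tag{2.10}$$
*Moreover,*
$$\mathbb E\Big[\mathbf 1_{G_i}\big(\widehat w^{(i)}(X_i)\widehat\xi_i-w(X_i)\xi_i\big)^2\Big]\le C\delta^2. \tag{2.11}$$

*Proof.* Subtracting the two linear systems gives
$$\widehat A^{(i)}(\widehat Q-\widehat Q^{(i)})=\frac1n(b_i-a_i\widehat Q),\qquad\text{where }\ \langle g,b_i-a_i\widehat Q\rangle=g(X_i)\widehat\xi_i .$$
Taking the inner product with $\widehat w^{(i)}$ proves (2.10).

By (2.4) and (2.8), $\|b_i-a_i\widehat Q\|\le C\sqrt K$. A second use of (2.4) gives
$$\|\widehat Q-\widehat Q^{(i)}\|_\infty\le CK/n .$$
Write $f=\widehat Q^{(i)}-Q$. On $G_i$ it follows that
$$|\widehat\xi_i-\xi_i|\le|f(X_i)|+|f^\pi(S_i')|+CK/n .$$
Since $|\widehat\xi_i|\le C$ and $w\le L$, we obtain
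$$\big|\widehat w^{(i)}(X_i)\widehat\xi_i-w(X_i)\xi_i\big|\le C\Big(|(\widehat w^{(i)}-w)(X_i)|+|f(X_i)|+|f^\pi(S_i')|+K/n\Big).$$
The event $G_i$ and the functions $\widehat w^{(i)}$ and $f$ are independent of $Z_i$. Square this bound and integrate over $Z_i$ first. Then (2.3) and (2.9) give (2.11). ∎

*Proof of Theorem 7.* The variable
$$F_i=\mathbf 1_{G_i}\langle\eta,\widehat Q^{(i)}\rangle-\frac1n\sum_{j\ne i}w(X_j)\xi_j$$
does not depend on $Z_i$. By Proposition 13,
$$\mathbb E\big[\mathbf 1_{G_i}(\mathcal E_n-F_i)^2\big]\le C\delta^2/n^2.$$
Outside $G_i$ we have $|\mathcal E_n-F_i|=|\widehat J_n-w(X_i)\xi_i/n|\le C$. The Efron–Stein inequality and (2.7) give
$$\operatorname{Var}(\mathcal E_n)\le C\delta^2/n+Cn^{-5}\le C\delta^2/n. \qquad∎$$

### 2.5. Expansion of the Mean

*Proof of Theorem 8.* Let $\Delta=\widehat A-A$ and $g=\widehat b-\widehat AQ_h$. Both are averages of centered i.i.d. terms:
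$$\Delta=\frac1n\sum_i(a_i-\mathbb Ea_i),\qquad g=\frac1n\sum_i\big[(b_i-b)-(a_i-\mathbb Ea_i)Q_h\big].$$
Their norms are at most $CD$. Define
$$\Theta_k=\big\langle\eta,(-A^{-1}\Delta)^kA^{-1}g\big\rangle,\qquad\text{so that }|\Theta_k|\le(CD)^{k+1}.$$
On $G_1$ we have $\widehat Q-Q_h=\widehat A^{-1}g$ and $D\le C\sqrt\rho$. Iterating the resolvent identity gives, on this event,
$$\Big|\widehat J_n-J_h-\sum_{k=0}^{m-1}\Theta_k\Big|=\big|\langle\eta,(-A^{-1}\Delta)^m\widehat A^{-1}g\rangle\big|\le(C\rho)^{(m+1)/2}.$$

For the complement, (2.6) gives $(\mathbb E\Theta_k^2)^{1/2}\le(C\rho)^{(k+1)/2}\le2^{-k}$ for $k<m$, provided $c_0$ is small. Also, $\widehat J_n$ and $J_h$ are bounded. By Cauchy–Schwarz and (2.7), the event $G_1^c$ contributes at most $Cn^{-3}$ to the expectation. Thus
$$\Big|\mathbb E[\widehat J_n]-J_h-\sum_{k=0}^{m-1}\mathbb E\Theta_k\Big|\le(C\rho)^{(m+1)/2}+Cn^{-3}. \tag{2.12}$$

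Clearly $\mathbb E\Theta_0=0$. For $k\ge1$, expand the $k+1$ averages in $\Theta_k$ and group the index tuples by their pattern of coincidences. The expectation of a summand depends only on this pattern, and not on $n$. It vanishes if some index occurs exactly once. A contributing pattern therefore has $j$ distinct indices with $1\le j\le k$, and its total weight is
$$\frac{n(n-1)\cdots(n-j+1)}{n^{k+1}} .$$
This is a polynomial in $1/n$ of degree at most $k$ with no constant term.

Hence $J_h+\sum_{k<m}\mathbb E\Theta_k=\Psi(1/n)$ for a polynomial $\Psi$ of degree at most $m-1$ with $\Psi(0)=J_h$. Lemma 12 completes the proof. ∎

### 2.6. Consistency of the Variance Estimator

*Proof of Theorem 4.* On $G_i$ we have
$$\widehat A^*(\widehat w-\widehat w^{(i)})=-a_i^*\widehat w^{(i)}/n,\qquad \|a_i^*\widehat w^{(i)}\|\le C\sqrt K\,|\widehat w^{(i)}(X_i)|.$$
By (2.4),
$$|\widehat w(X_i)-\widehat w^{(i)}(X_i)|\le C(K/n)\,|\widehat w^{(i)}(X_i)|.$$
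Therefore (2.11) also holds with $\widehat w$ in place of $\widehat w^{(i)}$.

Let $G=\bigcap_iG_i$ and $s_n^2=n^{-1}\sum_iw(X_i)^2\xi_i^2$. The triangle inequality in $\mathbb R^n$ gives $\mathbb E[\mathbf 1_G(\widehat\sigma-s_n)^2]\le C\delta^2\to0$. Finally, $\mathbb P(G)\to1$ by (2.7), and $s_n\to\sigma$ by the law of large numbers. ∎

### 2.7. The Bias Without Extrapolation

*Proof of Proposition 2.* Take a single action and $\mu=\nu=\lambda$. With probability $1/2$, the state stays where it is and $R=1$. Otherwise it jumps to a uniform point and $R=-1$. Then $Q=0$, $w=1$ and $J=0$, and Assumption 2 holds with $P_1=P$ and $u=1$.

By Lemma 12, $Q_h=0$ and $w_h=1$. Since $\mathbb Eb_1=0$, (2.12) with $m=2$ gives
$$\mathbb E[\widehat J_n]=-\frac1n\,\mathbb E\langle1,a_1A^{-1}b_1\rangle+O(\rho^{3/2}).$$
Let $k_x\in\mathcal F$ represent evaluation at $x$, and put $f_x=A^{-1}k_x$. Then $b_1=R_1k_{X_1}$, and
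$$-\mathbb E\langle1,a_1A^{-1}b_1\rangle=\gamma\,\mathbb E[R\,f_X(S')]=\frac\gamma2\big(\operatorname{tr}A^{-1}-\langle1,A^{-1}1\rangle\big).$$
In this model $A$ is self-adjoint and positive definite, and $A1=(1-\gamma)1$. On $\mathcal C$, which has dimension at least $K/2$, we have $\langle f,Af\rangle\le2\|f\|^2$. Hence $\operatorname{tr}A^{-1}\ge K/4$. The claim follows because $K\to\infty$ and $\rho^{3/2}=o(K/n)$. ∎

## 3. Lower bounds

In all models of this section, $\mu=\nu=\lambda$, the policy is uniform, and actions have no effect. We therefore omit actions from the notation.

We use the standard reduction to testing. Suppose that two priors are supported on models with $J=J_*$ and $J=-J_*$, respectively, and that the resulting laws of the sample are within total variation distance $1/2$. Then every estimator has worst-case risk at least $|J_*|/4$.

For the bound $cn^{-1/2}$, let $S'$ be uniform and let $R\in\{-1,1\}$ have constant mean $\pm c/\sqrt n$, with $X,R,S'$ independent. Then $J=\pm c/\sqrt n$, and the two sample laws have Kullback–Leibler divergence $O(c^2)$. Pinsker's inequality gives the claim.

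For the other bounds, divide $[0,1]^d$ into cells of side $h$, where $1/h$ is an integer to be chosen. Give each cell a rescaled coordinate $y\in[-\frac12,\frac12]^d$; cell boundaries are null sets and play no role. Fix a nonzero, smooth, odd function $\phi$ with $|\phi|\le1$, supported in the interior of this cube. Put
$$\delta_Q=c_1h^\alpha,\qquad \delta_w=c_1h^\beta,$$
where $c_1\le(1-\gamma)/2$ is a small constant.

Consider a function that equals, on each cell, a combination of $\phi$ and $\phi^2$ with coefficients bounded by $\delta_Q$. Its $C^\alpha$ norm is at most $Cc_1$. The same holds with $\delta_w$ and $C^\beta$.

### 3.1. General Dynamics

*Proof of Theorem 6(1).* Let
$$T=1+\big\lceil\sqrt{\log n}\,\big\rceil,\qquad 1/h=\Big\lceil\big(n\,(2n)^{1/(T-1)}\big)^{1/d}\Big\rceil .$$
Arrange the cells into $N=\lfloor h^{-d}/(T+1)\rfloor$ groups of $T+1$ cells. In the leftover cells the state does not move and the reward is zero.

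Within a group, write states as $(t,y)$, where $t\in\{0,\dots,T\}$ labels the cell. Each group has its own signs $\varepsilon_1,\dots,\varepsilon_T\in\{-1,1\}$. The dynamics are as follows.

- From $(0,y)$, move to $(1,\pm y)$ with probabilities $(1\pm\delta_w\phi(y))/2$.
- From $(t,y)$ with $1\le t<T$, move to $(t+1,\varepsilon_ty)$.
- From $(T,y)$, move to $(0,\pm y)$ with equal probabilities.

The reward at $(T,y)$ is $\varepsilon_T\delta_Q\phi(y)$, and all other rewards are zero.

*These models belong to the class.* Let $\zeta=\varepsilon_1\cdots\varepsilon_T$, and define
$$\kappa_0=\frac{\zeta\,\gamma^T\delta_Q\delta_w}{1-\gamma^{T+1}},\qquad \kappa_t=\gamma^{T+1-t}\kappa_0\quad(1\le t\le T).$$
Every transition preserves $\phi^2$, and the first transition gives $\phi$ the conditional mean $\delta_w\phi(y)^2$. Substitution in the Bellman equation and in (1.1) shows that
$$Q(t,y)=\kappa_t\,\phi(y)^2+\mathbf 1_{t\ge1}\,\gamma^{T-t}\,\varepsilon_t\cdots\varepsilon_T\,\delta_Q\,\phi(y),$$
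$$w(t,y)=1+\mathbf 1_{t\ge1}\,\gamma^t\,\varepsilon_1\cdots\varepsilon_{t-1}\,\delta_w\,\phi(y).$$
On the leftover cells, $Q=0$ and $w=1$. Since $|\kappa_t|\le\delta_Q$, the Hölder bounds hold when $c_1$ is small, and $w\ge1/2$. The density of $\mu P$ is at most $1+\delta_w\le1/\gamma$. So Assumption 2 holds with $P_1=P$ and $u=1$.

*The values are separated.* For $\zeta\in\{-1,1\}$, draw the signs of each group independently of the other groups, uniformly among the sign vectors with product $\zeta$. Since $\int\phi=0$, every model in this prior has value $\zeta J_*$, where
$$J_*=(1-\gamma)\,Nh^d\sum_{t=0}^T|\kappa_t|\int\phi^2\ \ge\ \frac{c\,\gamma^Th^{\alpha+\beta}}{T}\ \ge\ c\,n^{-(\alpha+\beta)/d}e^{-C\sqrt{\log n}} .$$

*The priors are hard to distinguish.* The law of $X_1,\dots,X_n$ does not depend on the signs. An observation that starts in cell $t\ge1$ of a group depends only on that group's sign $\varepsilon_t$. The other observations depend on no sign.

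Under either prior, any proper subset of a group's signs is uniformly distributed. Given $X_1,\dots,X_n$, the two laws of the sample therefore coincide unless some group has a sample point in each of its cells $1,\dots,T$. A union bound over groups and over $T$-tuples of distinct observations bounds the probability of this event by
$$N(nh^d)^T\le n\,(nh^d)^{T-1}\le\tfrac12 .$$
The reduction to testing completes the proof. ∎

### 3.2. Bounded Transition Densities

*Proof of Theorem 6(2).* Let $1/h=\lceil n^{2/(d+2\alpha+2\beta)}\rceil$, so that $nh^d\le1$. Give each cell an independent uniform sign $\varepsilon$, and let $\Phi$ be the function equal to $\varepsilon\phi(y)$ on that cell.

For $\zeta\in\{-1,1\}$, let $R\in\{-1,1\}$ have conditional mean $\zeta\delta_Q\Phi(X)$. Let $S'$ be independent of $(X,R)$, with density $1+\delta_w\Phi$. Then
$$J=\zeta\,\gamma\,\delta_Q\delta_w\int\phi^2,\qquad Q=\zeta\delta_Q\Phi+\frac J{1-\gamma},\qquad w=1+\gamma\delta_w\Phi .$$
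For small $c_1$, these models lie in the required class, with $P_1=0$.

Replace the data by two independent samples, one of pairs $(X,R)$ and one of next states, each of $\mathrm{Poisson}(2n)$ size. Both sizes exceed $n$ with probability tending to one. It therefore suffices to bound the total variation distance in this experiment by $1/4$.

The cells are now independent. In one cell, take likelihood ratios with respect to the model with $\delta_Q=\delta_w=0$. For the two samples they are
$$\prod_i\big(1+\zeta\varepsilon\,\delta_QR_i\phi(y_i)\big)=U_0+\zeta\varepsilon U_1,\qquad \prod_i\big(1+\varepsilon\,\delta_w\phi(y_i')\big)=V_0+\varepsilon V_1,$$
where $U_0,U_1,V_0,V_1$ do not depend on $\zeta$ or $\varepsilon$. Averaging their product over $\varepsilon$ gives $U_0V_0+\zeta U_1V_1$.

If the first product has $k$ factors, then $U_0\ge2^{-k}$ and $|U_1|\le k2^k\delta_Q$. Here $k$ is Poisson with mean $2nh^d\le2$, so $\mathbb E[U_1^2/U_0]\le Cnh^d\delta_Q^2$. In the same way, $\mathbb E[V_1^2/V_0]\le Cnh^d\delta_w^2$.

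We use the inequality $(\sqrt a-\sqrt b)^2\le(a-b)^2/(a+b)$ and sum over cells. The squared Hellinger distance between the two mixtures is at most
$$2h^{-d}\,\mathbb E[U_1^2/U_0]\;\mathbb E[V_1^2/V_0]\le Cc_1^4\,n^2h^{d+2\alpha+2\beta}\le Cc_1^4 .$$
For small $c_1$ this gives the required total variation bound. The risk is thus at least $ch^{\alpha+\beta}$, as claimed. ∎

## 4. Conclusions

We have shown that efficient off-policy evaluation is possible when the smoothness indices of the $Q$-function and of the occupancy ratio add up to more than $d/2$. When they add up to less, uniform $\sqrt n$-consistency is impossible and the minimax exponent is $(\alpha+\beta)/d$.

Our results leave several questions open. Below the threshold, the upper and lower bounds differ by a factor $e^{O(\sqrt{\log n})}$. For the same reason, we do not decide whether efficiency is possible when $\alpha+\beta=d/2$ exactly. We also do not know whether the exponent changes if Assumption 2 is weakened to the single condition $w\le L$. Finally, our proofs concern a fixed policy and independent transitions. The value of an optimal policy, and data from one long trajectory, would each require a different expansion of the mean.

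## Appendix A. Two probabilistic inequalities

**Efron–Stein inequality** [2, Theorem 3.1]. Let $F$ be a square-integrable function of independent variables $Z_1,\dots,Z_n$. For each $i$, let $F_i$ be any square-integrable function of $(Z_j)_{j\ne i}$. Then
$$\operatorname{Var}(F)\le\sum_{i=1}^n\mathbb E\big[(F-F_i)^2\big].$$

**Matrix Bernstein inequality** [23, Theorem 1.6]. Let $W_1,\dots,W_n$ be independent, centered $d_1\times d_2$ random matrices with $\|W_i\|\le B$. Put
$$v=\max\Big\{\Big\|\sum_i\mathbb E[W_iW_i^*]\Big\|,\ \Big\|\sum_i\mathbb E[W_i^*W_i]\Big\|\Big\}.$$
Then, for all $t\ge0$,
$$\mathbb P\Big(\Big\|\sum_iW_i\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{v+Bt/3}\Big).$$
In Section 2.3 this is applied to $a_i-\mathbb Ea_i$ and to the column vectors $b_i-b$, with $B\le CK$ and $v\le CnK$.
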